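# On the back-door and front-door criteria for time series: short proofs and two corrections

Claude

*Autonomous unpublished manuscript*

**Abstract** Eichler and Didelez (2010) gave back-door and front-door criteria for identifying the effect of interventions in a multivariate time series from a subset of its components. We give shorter proofs of both, assuming stability, positive transition densities and, for the graphical criteria, the global Markov property. For atomic interventions in continuous components, the hypotheses are taken to extend to the histories that the intervention creates. The back-door criterion reduces to one conditional independence, obtained for all admissible sets at once. The front-door formula follows from Fubini's theorem and one likelihood ratio. Examples show that two of the published statements fail as printed, and we prove these in amended form. The back-door path condition must cover the ancestors of the components on which later interventions depend, and the non-graphical front-door theorem needs its hypotheses in the form that the original proof uses. The graphical front-door criterion needs no change.

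**Keywords** Back-door criterion · Front-door criterion · Granger causality · Sequential interventions · Time series

## 1 Introduction

Observing a time series tells us which components help to predict which others, and Granger (1969) based his notion of causality on this information. A decision maker wants to know something else, namely what happens when a component is set from outside. For finitely many variables, the back-door and front-door criteria of Pearl (1995) say when observational data answer this question although some variables are hidden. For treatments given repeatedly over time, the basic tool is the G-formula of Robins (1986).

Eichler and Didelez (2010), henceforth ED, connected these ideas. Their main result is that back-door and front-door conditions for sequential interventions can be checked on a Granger causal graph, which has one vertex for each component series. It consists of their Theorems 4.8 and 4.12, together with the identification formulas of their Theorems 3.1, 3.2 and 3.4.

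We know of two earlier treatments in this setting. For a single intervention, Eichler and Didelez (2007) derive the back-door criterion by adding the intervention indicator as a further component and applying a theorem on noncausality at all horizons. The argument is brief, but it relies on that theorem and presupposes that the enlarged system has the global Markov property. ED use the same theorem within a chain of eight conditional independence statements. They carry this out for the minimal identifying set and omit the more complicated general case. Their front-door formula is proved by an induction through a family of auxiliary measures, followed by a calculation with densities.

Related later work starts from other models. These include causal graphs with a vertex for each variable at each time, or summaries of such graphs (Assaad et al. 2023; Assaad 2024; Jahn et al. 2025), and counting processes (Røysland et al. 2022). Breum et al. (2025) study a longitudinal front-door formula, which they credit to Sjölander and Bellocco, and Wu and Robeva (2026) generalise Pearl's static criterion.

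Our back-door proof rests on the choice of one set of vertices, to which the Markov property of the observational process is applied twice. It needs neither an enlarged system nor noncausality at all horizons, and it does not distinguish minimal from other sets. The choice adapts a set used by ED, in the manner of the c-components of Tian and Pearl (2002) and the districts of Richardson (2003). Removing one intervention at a time is standard (Pearl and Robins 1995; Dawid and Didelez 2010; ED). For the front-door formula we replace the induction by a change in the order of integration, as in the static case. We keep just one of ED's auxiliary measures and handle it by inverse probability weighting (Robins et al. 2000).

Two qualifications are necessary. First, ED's Theorem 4.8(i) can fail when a later intervention depends on a component that is not an ancestor of the response. We prove it as stated in all other cases, and with an amended path condition in this one. That conditional strategies call for stronger conditions is known in other settings (Dawid and Didelez 2008; Tian 2008). Second, the proof of ED's Theorem 3.4 uses two properties that do not follow from its printed hypotheses. We assume these properties, show that neither can be omitted, and derive both from the unchanged graphical conditions.

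Section 2 sets up the regimes. Section 3 states the identification formulas and Sect. 4 the graphical criteria. A short discussion follows, and the proofs are in the appendix.

## 2 Time series under intervention

### 2.1 The observational regime

Let $X=\{X_V(t),t\in\mathbb Z\}$ be a process in $\mathbb R^V$, with $V$ finite, and let $\mathbb P$ be its distribution. For $B\subseteq V$ write $\bar X_B(t)=(X_B(r),r\le t)$. Let $p_t(dx\mid\bar x_V(t-1))$ be the conditional distribution of $X_V(t)$ given the past, and $p_t^B$ its marginal on the coordinates in $B$. We often suppress the arguments of such kernels.

**Assumption (Positivity)**

- (A1) The kernels $p_t$ have $\nu$-a.e. positive densities with respect to a $\sigma$-finite product measure $\nu$ on $\mathbb R^V$.

### 2.2 Interventional regimes

Let $S\subseteq V$ be the set of observable components, with $A\subseteq S$ and $b\in S$. We intervene in $X_A$ at times $t_1<\dots<t_K$. A *strategy* $s=(s_1,\dots,s_K)$ consists of known kernels $s_k(dx_A\mid\bar x_S(t_k-1))$. This covers atomic, conditional and random interventions. In terms of kernels, ED's assumptions (I1)–(I4) read as follows.

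**Assumption (Stability)**

- (A2) If some or all of the interventions are carried out, the distribution of $X$ agrees with $\mathbb P$ before the first of them. The transition kernel is $s_k\otimes p_{t_k}^{V\setminus A}$ when $s_k$ is carried out, and $p_t$ at all other times.

Call $s$ *dominated* if every $s_k$ has a density with respect to $\nu_A$. By (A1), all these regimes are then absolutely continuous with respect to $\mathbb P$ up to any finite time, so that $\mathbb P$-almost sure identities hold in each of them. An atomic intervention in a continuous component, in contrast, produces histories on which $\mathbb P$ does not determine $p_t$. ED use their independence relations under all regimes, and we make this explicit.

**Assumption (Versions)**

- (A3) Properties required of the kernels, namely (A1) and, where used, (F1\*), (F3), (4.1) and (4.2) below, hold almost surely in every regime in (A2). For dominated strategies this is no additional restriction.

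The response is $Y=\varphi(X_b(t^*))$, where $t^*>t_K$ and $\varphi$ is measurable and bounded below. We seek its expectation $\mathbb E_sY$ under the regime $\mathbb P_s$ in which all interventions are carried out. This determines the distribution of $X_b(t^*)$ under $\mathbb P_s$, and hence the average causal effect whenever that exists.

## 3 Identification from the observable components

### 3.1 Back-door formula

Let $\mathbb P_k$ be the regime that carries out only $s_k,\dots,s_K$, so that $\mathbb P_1=\mathbb P_s$ and $\mathbb P_{K+1}=\mathbb P$. For a function $g$ of $\bar x_S(t_k)$, let $T_kg$ be its integral over $x_A(t_k)$ with respect to $s_k$.

**Theorem 3.1** (Back-door formula) *Assume (A1)–(A3). Suppose that for each $k$ there is a function $g_k$ such that*

$$g_k(\bar X_S(t_k))\ \text{ is a version of both }\ \mathbb E_k[Y\mid\bar X_S(t_k)]\ \text{ and }\ \mathbb E_{k+1}[Y\mid\bar X_S(t_k)].\tag{3.1}$$

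*Then*

$$g_K=\mathbb E[Y\mid\bar X_S(t_K)],\qquad g_{k-1}=\mathbb E[T_kg_k\mid\bar X_S(t_{k-1})]\quad(1<k\le K),\qquad \mathbb E_sY=\mathbb E\,T_1g_1.\tag{3.2}$$

*If $s$ is dominated, any versions of the conditional expectations in (3.2) may be used.*

Condition (3.1) is ED's condition (3.3), and (3.2) is their formula (3.4) written as a recursion. The case $K=1$ is their Theorem 3.1.

### 3.2 Front-door formula

Now let $A=\{a\}$ with $a\ne b$, and let $M\subseteq V\setminus\{a,b\}$ be a set of mediators. Put
$$S=\{a,b\}\cup M,\qquad R=V\setminus(M\cup\{a\}).$$
Choose the time origin so that the interventions take place at $1,\dots,h$ and $t^*=h+1$. The kernel $s_j$ may depend on $\bar x_S(0)$ and $\bar x_{M\cup\{a\}}(j-1)$ only. Define

$$m_h=\int\varphi\,dp_{h+1}^{\{b\}},\qquad m_{j-1}=\int m_j\;p_j^{V\setminus M}\big(dx_{V\setminus M}(j)\mid\bar x_V(j-1)\big),\quad j=h,\dots,1.\tag{3.3}$$

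Thus $m_j$ is a function of $\bar x_{V\setminus M}(j)$ and $\bar x_M(h)$. It is the expected response given the history up to time $j$, when the mediators are afterwards held at prescribed values. Statements about $m_j$ refer to $\nu_M$-almost all such values.

**Assumption** For $j=1,\dots,h$:

- (F1\*) $m_j$ does not depend on $x_a(j)$;
- (F2) $X_M(j)\perp\!\!\!\perp\bar X_R(j)\mid\bar X_a(j),\bar X_M(j-1)$ under $\mathbb P$;
- (F3) $p_j^{M\cup R}=p_j^M\otimes p_j^R$, and $p_j^M$ does not depend on $\bar x_R(j-1)$.

**Theorem 3.2** (Front-door formula) *In this setting, assume (A1)–(A3), (F1\*), (F2) and (F3). Then*

$$\mathbb E_sY=\int\mathbb P(d\bar x_S(0))\int q\;\prod_{j=1}^h s_j(dx_a(j))\;p_j^M\big(dx_M(j)\mid\bar x_{M\cup\{a\}}(j-1)\big),\tag{3.4}$$

*where $q$ is the following function of $\bar x_S(0)$ and $x_M(1),\dots,x_M(h)$:*

$$q=\int\varphi(x_b(h+1))\prod_{j=1}^{h+1}\mathbb P\big(dx_{\{a,b\}}(j)\mid\bar x_S(j-1)\big).\tag{3.5}$$

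This is the formula of ED's Theorem 3.4, in the integral form reached in their proof, and (F2) is their hypothesis of that name. Conditions (F1\*) and (F3) are contained in what they use at their equations (B.2) and (B.3) and in the evaluation of the factors of (B.3).

Their printed hypothesis (F1) asks that $X_b(t)$ be independent of $\bar X_a(t-k)$, and of intervention in $X_a(t-k)$, given $\bar X_{V\setminus\{a\}}(t-k)$. This is required for all $k\ge1$, with the mediators strictly between times $t-k$ and $t$ drawn independently from their marginal distribution. It therefore averages over the mediator values that (F1\*) holds fixed. The next example shows that (F1) and (F2) do not suffice.

*Example 3.3* Let $V=\{a,b,c,u\}$, $M=\{c\}$ and $\ell\in\{0,1\}$, with all variables taking values $\pm1$. Let the $X_a(t)$ have mean zero and the $\varepsilon_v(t)$ mean $\theta\in(0,1)$, all of them independent, and put
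$$X_c(t)=X_a(t-\ell)\,\varepsilon_c(t),\qquad X_u(t)=X_a(t-\ell)\,\varepsilon_u(t),\qquad X_b(t)=X_c(t-1)X_u(t-1)\,\varepsilon_b(t).$$
Define the interventional regimes by (A2). The process is a stationary finite Markov chain with positive transition probabilities. It forgets its remote past even conditionally on any subprocess, so it meets ED's regularity conditions (Eichler 2012, Proposition 2.4 of the arXiv version).

Condition (F2) is clear. The printed (F1) holds for $k=1$ by the equation for $X_b$. It holds for $k\ge2$ because randomising $X_c(t-1)$ makes $X_b(t)$ a fair sign independent of $\bar X_V(t-2)$.

Take $h=2$ and $Y=X_b(3)$. The product $X_c(2)X_u(2)$ has mean $\theta^2$ under every strategy, so $\mathbb E_sY=\theta^3$. On the other hand,
$$\mathbb E[Y\mid\bar X_S(2)]=\theta^2X_c(2)X_a(2-\ell),$$
so $q=0$ and the front-door formula gives zero. For $\ell=1$ only (F1\*) fails among our three conditions, and for $\ell=0$ only (F3) fails.

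## 4 Graphical criteria

### 4.1 Graph notation

Let $G$ be a graph on $V$ with directed edges $v\to w$ and undirected edges $v\text{ --- }w$ between distinct vertices. Two vertices may be joined by several edges of different type or direction. We write $\operatorname{pa}(B)$ for the parents of vertices in $B$, and $\operatorname{an}(B)$ for $B$ together with its ancestors.

A *path* has at least one edge and may repeat edges and vertices. An edge *leaves* $v$ if it has the form $v\to w$. An intermediate occurrence of a vertex on a path is a *noncollider* if one of the two adjacent edges leaves it, and a *collider* otherwise. A path is *open* (or $m$-connecting) given $S$ if all its colliders and none of its noncolliders lie in $S$. Otherwise it is *blocked*.

A *back-door path* is one whose first edge does not leave its first vertex. A path is *$B$-pointing* if it ends with an arrowhead at a vertex of $B$, and *bi-pointing* if it has arrowheads at both ends.

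### 4.2 Markov properties

The following property is the hypothesis of ED's graphical theorems.

**Definition 4.1** The process has the *global Markov property* for $G$ if, under $\mathbb P$, the following hold for all $t$ and all disjoint $I,J\subseteq W\subseteq V$.

- (M1) If all $J$-pointing paths from $I$ are blocked given $W\setminus I$, then $X_J(t)\perp\!\!\!\perp\bar X_I(t-1)\mid\bar X_{W\setminus I}(t-1)$.
- (M2) If $I$ and $J$ are joined neither by an undirected edge nor by a bi-pointing path that is open given $W$, then $X_I(t)\perp\!\!\!\perp X_J(t)\mid\bar X_W(t-1)$.

The vertex before a final arrowhead is either the start of the path or a noncollider. Taking $W=V$ therefore gives, for $B\subseteq V$,

$$p_t^B\ \text{ depends only on }\ \bar x_{B\cup\operatorname{pa}(B)}(t-1),\tag{4.1}$$

$$p_t=p_t^B\otimes p_t^{V\setminus B}\ \text{ if no undirected edge joins }B\text{ to }V\setminus B.\tag{4.2}$$

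### 4.3 Conditions for identifiability

We first return to the general setting of Sect. 2.2.

**Theorem 4.2** (Back-door criterion) *Assume (A1)–(A3) and the global Markov property for $G$. Let $s_2,\dots,s_K$ depend only on the past of $X_C$, where $C\subseteq S$, and put $N=\operatorname{an}(\{b\}\cup C)$.*

- (i) *If all $N$-pointing back-door paths from $A$ are blocked given $S$, then (3.1) holds, with $g_k$ not depending on $s_1,\dots,s_k$. Hence $\mathbb E_sY$ is given by (3.2).*
- (ii) *Suppose $A\subseteq N$. Let $D$ be the set of end vertices of those back-door paths from $A$ that stay in $N$ and have only colliders as intermediate vertices. Among the sets containing $A\cup C\cup\{b\}$, the smallest that satisfies the path condition in (i) is $S_0=A\cup C\cup\{b\}\cup D$.*

For $A=\{a\}$ and $C\subseteq\operatorname{an}(b)$ we have $N=\operatorname{an}(b)$, and (i) is ED's Theorem 4.8(i). This includes every single intervention, every unconditional sequence of interventions, and every strategy based on their minimal set. With $C=\emptyset$, part (ii) gives that minimal set, since $\operatorname{pa}(a)\subseteq D$. The graphical content of (i) is the following lemma.

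**Lemma 4.3** *Assume the global Markov property and the path condition of Theorem 4.2(i), and put $L=N\setminus S$. Then, under $\mathbb P$ and for all $t$,*

$$X_A(t)\perp\!\!\!\perp\bar X_L(t)\mid\bar X_S(t-1),X_{S\setminus A}(t).\tag{4.3}$$

ED allow any $C\subseteq S$ while using $\operatorname{an}(b)$ in place of $N$. This is not sufficient.

*Example 4.4* Let $(X_a(t),X_u(t))$ be independent bivariate normal pairs with standard margins and correlation $\rho\in(0,1)$. With independent standard normal errors, put
$$X_b(t)=X_a(t-1)+\varepsilon_b(t),\qquad X_c(t)=X_u(t-1)+\varepsilon_c(t).$$
This Gaussian autoregression has the global Markov property for its path diagram $b\leftarrow a\text{ --- }u\to c$ (Eichler 2007). Let $A=\{a\}$ and $S=\{a,b,c\}$. Every $\operatorname{an}(b)$-pointing back-door path from $a$ ends with $a\to b$ and is blocked at $a$, so ED's condition holds.

Now draw $X_a(1)$ from $\mathcal N(1,1)$ and $X_a(3)$ from $\mathcal N(X_c(2),1)$. Then $\mathbb E_sX_b(4)=\mathbb E X_u(1)=0$. The recursion (3.2), however, gives
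$$g_2=X_a(3),\qquad T_2g_2=X_c(2),\qquad g_1=\rho X_a(1),\qquad \mathbb E\,T_1g_1=\rho.$$
Since the strategy is dominated, (3.1) fails. Theorem 4.2 excludes this $S$, because $c\in N$ and the path $a\text{ --- }u\to c$ is open.

The last theorem has the same graphical conditions as ED's Theorem 4.12.

**Theorem 4.5** (Front-door criterion) *In the setting of Sect. 3.2, assume (A1)–(A3) and the global Markov property for $G$. Suppose that*

- (G1) *each directed path from $a$ to $b$ meets $M$;*
- (G2) *$\operatorname{pa}(M)\subseteq M\cup\{a\}$;*
- (G3) *no undirected edge joins $M$ to $V\setminus M$.*

*Then (F2) and (F3) hold, and no $m_j$ depends on $\bar x_a(j)$. In particular (F1\*) holds, and $\mathbb E_sY$ is given by (3.4).*

Averaging $m_j$ over the later mediator values yields the printed (F1) as well.

## 5 Discussion and conclusions

In the back-door case, the treatment carries no information about the hidden ancestors of the response beyond what the other observations carry. This is true whether the treatment arises naturally or is imposed, so the hidden components are averaged out in the same way in both regimes. In the front-door case, treatment and mediators evolve on their own under intervention, so everything else can be integrated out first.

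Neither argument uses stationarity or the intersection property of conditional independence. Such conditions may still be needed to establish the global Markov property for a given model. As in ED, the criteria are sufficient conditions, and minimality in Theorem 4.2(ii) refers to the path condition.

## Appendix

### A. Conditional independence

Besides symmetry, we use two elementary rules (Dawid 1979).

- *Contraction:* $\xi\perp\!\!\!\perp\eta\mid\zeta$ and $\xi\perp\!\!\!\perp\eta'\mid(\eta,\zeta)$ imply $\xi\perp\!\!\!\perp(\eta,\eta')\mid\zeta$.
- *Weak union:* $\xi\perp\!\!\!\perp(\eta,\eta')\mid\zeta$ implies $\xi\perp\!\!\!\perp\eta\mid(\eta',\zeta)$.

We also use Bayes' formula in the following form. Reweighting the distribution of $(\xi,\zeta)$ by a positive function of $\zeta$ does not change the conditional distribution of $\xi$ given $\zeta$.

### B. Proofs

Write $H_k=(\bar X_S(t_k-1),X_{S\setminus A}(t_k))$, so that $\bar X_S(t_k)=(H_k,X_A(t_k))$.

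*Proof of Theorem 3.1* This is the usual G-recursion. The first equation in (3.2) holds because $\mathbb P_{K+1}=\mathbb P$. Under $\mathbb P_k$, the history $H_k$ has its observational distribution and $X_A(t_k)$ is drawn from $s_k$, so $\mathbb E_k[Y\mid H_k]=T_kg_k$. For $k>1$, conditioning on $\bar X_S(t_{k-1})$, which is part of $H_k$, gives the second equation. For $k=1$, taking expectations gives the third. If $s$ is dominated, changing $g_k$ on a $\mathbb P$-null set changes it on a $\mathbb P_k$-null set, and so leaves $T_kg_k$ almost surely unchanged. $\square$

*Proof of Theorem 3.2* Put $\kappa_j=s_j\otimes p_j^M$. By (A2) and (F3),
$$\mathbb E_sY=\int\mathbb P(d\bar x_V(0))\int m_h\prod_{j=1}^h\kappa_j\big(dx_{M\cup\{a\}}(j)\big)\,p_j^R\big(dx_R(j)\big).$$
No $\kappa_j$ involves $x_R(1),\dots,x_R(h)$ or $\bar x_{V\setminus S}(0)$, so by Fubini's theorem these variables may be integrated out first. By (F1\*) and (3.3), $\int m_j\,dp_j^R=m_{j-1}$. Integration over $x_R(h),\dots,x_R(1)$ thus turns $m_h$ into $m_0$. We obtain (3.4) with $q$ replaced by
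$$\tilde q=\int m_0\;\mathbb P\big(d\bar x_{V\setminus S}(0)\mid\bar x_S(0)\big).$$

It remains to identify $\tilde q$. Let $Z=(X_M(1),\dots,X_M(h))$ and let $f_j$ be the marginal density of $X_M(j)$. Obtain $\mathbb Q$ from $\mathbb P$ by replacing $p_j$ with $p_j^{V\setminus M}\otimes f_j\nu_M$ for $1\le j\le h$. By Fubini's theorem and (3.3),
$$\tilde q=\mathbb E_{\mathbb Q}[Y\mid\bar X_S(0),Z].$$

By (A1) and (F2), the conditional density of $X_M(i)$ under $\mathbb P$, given $\bar X_V(i-1)$ and $X_{V\setminus M}(i)$, is a positive function $e_i$ of $\bar X_S(i)$. For $1\le j\le h+1$, the likelihood ratio of $\mathbb Q$ to $\mathbb P$ for $(\bar X_V(j-1),X_{V\setminus M}(j))$ is therefore $\prod_{1\le i<j}f_i/e_i$, a function of $\bar X_S(j-1)$. By Bayes' formula, $X_{\{a,b\}}(j)$ has the same conditional distribution given $\bar X_S(j-1)$ under $\mathbb Q$ as under $\mathbb P$.

Under $\mathbb Q$, then, $X_S$ evolves by the kernels in (3.5), with each $X_M(j)$ drawn independently from $f_j$. Hence $\mathbb E_{\mathbb Q}[Y\mid\bar X_S(0),Z]$ also equals $q$. So $q=\tilde q$ for $\mathbb P$-almost all $\bar x_S(0)$ and $\nu_M^{\otimes h}$-almost all values of $Z$. This suffices, because each $p_j^M$ in (3.4) has a density. $\square$

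*Proof of Lemma 4.3* Here "open" means open given $S$ unless stated otherwise. Let $F$ consist of $A$ and of every $v\in S$ at which some open back-door path from $A$ ends with an edge that does not leave $v$. An open back-door path starting at such a $v$ can be appended to that path, since $v$ becomes a collider in $S$. Thus every open back-door path from $F$ is a final segment of one from $A$. This has two consequences.

- (a) *If an open back-door path from $F$ ends at $v\in S$ with an edge that does not leave $v$, then $v\in F$.*
- (b) *No open back-door path from $F$ ends in $L$.* Indeed, a vertex of $L$ lies in $N$ but not in $\{b\}\cup C$, so it has a child in $N$. Appending that edge would produce an open $N$-pointing back-door path from $A$.

Put $W=S\cup L$. An $F$-pointing path from $L$, read backwards, is a back-door path from $F$ to $L$. It is blocked by (b), so (M1) gives
$$X_F(t)\perp\!\!\!\perp\bar X_L(t-1)\mid\bar X_S(t-1).$$

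Next, suppose that a path from $F$ to $W\setminus F$ is a single undirected edge, or is bi-pointing and open given $W$. It is a back-door path. If it visits $L$, its segment up to the first visit is open given $S$, contrary to (b). If it does not, it is open given $S$ and ends in $S\setminus F$, contrary to (a). So (M2) gives
$$X_F(t)\perp\!\!\!\perp X_{W\setminus F}(t)\mid\bar X_W(t-1).$$

By contraction, $X_F(t)\perp\!\!\!\perp(\bar X_L(t),X_{S\setminus F}(t))\mid\bar X_S(t-1)$. Weak union moves $X_{S\setminus F}(t)$ and $X_{F\setminus A}(t)$ into the condition, which gives (4.3). $\square$

*Proof of Theorem 4.2* (i) Fix $k$ and put $t=t_k$. The regimes $\mathbb P_k$ and $\mathbb P_{k+1}$ share three properties.

1. The pair $(H_k,\bar X_L(t))$ has its observational distribution, by (A2).
2. Relation (4.3) holds. Under $\mathbb P_{k+1}$, which agrees with $\mathbb P$ up to time $t$, this is Lemma 4.3. Under $\mathbb P_k$ it holds because $X_A(t)$ is drawn from $s_k$.
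3. The conditional expectation of $Y$ given $\bar X_V(t)$ is the same function $m(\bar X_N(t))$. Indeed, the two regimes have the same kernels after time $t$. By (4.1), the $N$-marginals of these kernels depend only on the past of $X_N$, since $N$ contains $\operatorname{pa}(N)$ and $C$.

By the first two properties, the conditional distribution of $\bar X_L(t)$ given $\bar X_S(t)$ is $\mathbb P(d\bar x_L(t)\mid H_k)$ in both regimes. By the third,
$$g_k(\bar X_S(t))=\int m\big(\bar X_{N\cap S}(t),\bar x_L(t)\big)\,\mathbb P\big(d\bar x_L(t)\mid H_k\big)$$
satisfies (3.1). It does not involve $s_1,\dots,s_k$.

(ii) Let $S$ satisfy the path condition. If a path defining $D$ had a vertex outside $S$, its segment up to the first such vertex would contradict (b) above. Hence $S\supseteq S_0$.

Conversely, suppose that an $N$-pointing back-door path from $A$ is open given $S_0$. Its endpoints lie in $N$, and so do its colliders, since $S_0\subseteq N$. From any noncollider, following the arrows along the path leads to a collider or an endpoint. The whole path therefore lies in $N$. It has a noncollider, namely its last vertex but one. Its first noncollider belongs to $D\subseteq S_0$, which is a contradiction. $\square$

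*Proof of Theorem 4.5* By (G3) and (4.2), $p_j=p_j^M\otimes p_j^{V\setminus M}$. By (G2) and (4.1), the first factor depends only on $\bar x_{M\cup\{a\}}(j-1)$. This gives (F2) and (F3).

Let $B$ consist of $b$ and all vertices with a directed path to $b$ that lies entirely outside $M$. Then $a\notin B$ by (G1), and $\operatorname{pa}(B)\subseteq B\cup M$. By (4.1), $m_h$ and all $p_j^B$ involve only components in $B\cup M$. If $m_j$ involves only these components, then (3.3) reduces to $m_{j-1}=\int m_j\,dp_j^B$, so the same is true of $m_{j-1}$. Hence no $m_j$ depends on $\bar x_a(j)$, and Theorem 3.2 applies. $\square$
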